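# Generalization Error of Mean-Field Neural Networks at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the generalization error of the Gibbs posterior of a two-layer network depends on its width. With $n$ samples, a convex loss and inverse temperature $\alpha$ per neuron, the error is known to be $O(\alpha/n)$ at infinite width, while the general theory of Gibbs posteriors gives $O(\alpha N/n)$ at width $N$. We show that the worst-case error at width $N$ has order
$$\frac{\alpha}{n}\min\{N,1+\alpha^2\},\qquad \frac{\alpha}{n}\min\Big\{N,1+\frac{\alpha^2}{N}\Big\},\qquad \frac{\alpha}{n}$$
for Lipschitz, smooth, and smooth strongly convex losses, respectively. The upper bounds hold for all $N$, $\alpha$ and $n$, any prior and any bounded neuron. The matching lower bounds hold once $n\ge14(\alpha N)^2$. Our main tool is a transport inequality for convex tilts of product measures, whose defect does not grow with the number of coordinates.

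## 1 Introduction

A two-layer network in the mean-field scaling predicts with the average of $N$ neurons. Under Langevin training, the equilibrium law of its weights is a Gibbs posterior. As $N\to\infty$, this posterior is described by a single probability measure, which minimizes a convex, entropy-regularized risk (Mei et al., 2018; Hu et al., 2021). Convexity makes the limit stable. Its generalization error is $O(1/n)$ (Aminian et al., 2023), and it is $O(\alpha/n)$ for every convex loss with a bounded continuous derivative (Aminian et al., 2024).

A finite network lacks this structure. Its posterior can be multimodal and has inverse temperature $\alpha N$, so the standard bound for Gibbs posteriors grows linearly with the width. Comparing the network with its limit adds an approximation error that does not vanish with $n$. This leaves a basic question: **does the $1/n$ rate hold uniformly in the width, and at what cost in $\alpha$?** For the hinge and absolute losses, we know of no earlier $1/n$ bound that is uniform in $N$.

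Our results are the following.

- For every convex Lipschitz loss, the posterior is uniformly stable at rate $O(\alpha(1+\alpha^2)/n)$, whatever the width. Smoothness improves $\alpha^2$ to $\alpha^2/N$ (Theorem 4.7).
- For smooth strongly convex losses, including the square and logistic losses, the infinite-width rate $O(\alpha/n)$ holds at every width (Theorem 4.8).
- All three rates are optimal in $\alpha$ and $N$ (Theorem 4.10). In particular, the infinite-width bound is false for finite networks in general.
- We extend Marton's transport inequality to convex Lipschitz tilts of sums of independent vectors (Proposition 4.5).

**Notations:** We write $[N]=\{1,\dots,N\}$ and $P(g)=\int g\,dP$. The relative entropy is $\mathrm{KL}$, and $\mathrm{KL}_{\rm sym}(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$. The Euclidean unit ball is $\mathbb B$. On a product space, $W_1$ is the Wasserstein distance for the unnormalized Hamming metric.

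## 2 Our Model

### 2.1 Preliminaries

**Data:** The sample $S=(Z_1,\dots,Z_n)$ consists of independent input–label pairs with law $\mu$. Its empirical measure is $\mu_S$. Two samples are *neighbours* if they differ in one example.

**Network:** Let $\mathcal W$ be a standard Borel space with a prior $\pi$. A neuron is a measurable map $\phi:\mathcal W\times\mathcal X\to\mathbb B\subset\mathbb R^d$. For $\mathbf w\in\mathcal W^N$ and a probability measure $m$ on $\mathcal W$, put
$$f_{\mathbf w}(x)=\frac1N\sum_{i=1}^N\phi(w_i,x),\qquad f_m(x)=\int\phi(w,x)\,m(dw).$$
No regularity in $w$ is required. A neuron may itself be a deep network or a pooled graph convolution unit.

### 2.2 Problem Formulation

**Risks:** For $z=(x,y)$, let $\ell_z(f)=\ell(f(x),y)$, $R_\mu=\int\ell_z\,\mu(dz)$ and $R_S=R_{\mu_S}$. We also regard these as functions of $\mathbf w$, through $f=f_{\mathbf w}$.

**Gibbs posterior:** For $\alpha>0$ and $\beta=\alpha N$, define
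$$\nu_\mu(d\mathbf w)\propto e^{-\beta R_\mu(\mathbf w)}\,\pi^{\otimes N}(d\mathbf w),\qquad \nu_S=\nu_{\mu_S}.$$
Its infinite-width counterpart is the minimizer of $R_S(f_m)+\mathrm{KL}(m\|\pi)/\alpha$.

**Generalization error and stability:** We study
$$\mathrm{gen}=\mathbb E\,\nu_S(R_\mu-R_S),\qquad \mathrm{stab}=\sup_{S,S',z}|\nu_S(\ell_z)-\nu_{S'}(\ell_z)|,$$
where $S,S'$ range over neighbours. If $S'$ replaces $Z_1$ by an independent copy $Z_1'$, then (Bousquet and Elisseeff, 2002)
$$\mathrm{gen}=\mathbb E\big[\nu_{S'}(\ell_{Z_1})-\nu_S(\ell_{Z_1})\big]\le\mathrm{stab}.\tag{1}$$

## 3 Related Works

**Generalization of Gibbs posteriors:** For bounded losses, Xu and Raginsky (2017) give the bound $O(\beta/n)$. Aminian et al. (2021) express the error exactly as a symmetrized KL information. Harel et al. (2025) obtain a bound of order $\sqrt{\beta/n}$, up to logarithms, along the whole Langevin trajectory. These results do not use the averaging structure of the network. The mean-field bounds of Aminian et al. (2023; 2024) use it at $N=\infty$. Vaintrob and Hänni (2026) study learnability across widths for mean-field Bayesian networks.

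**Finite-width approximation:** Nitanda (2024) proves that, for smooth convex losses, the posterior is within relative entropy $O(\alpha)$ of a product measure. This is the closest earlier estimate to ours. Wang (2024) and Chewi et al. (2024) prove log-Sobolev inequalities that are uniform in $N$. They require regularity of the loss and the neuron, and their constants are in general exponential in a power of $\alpha$. Tiwary et al. (2026) prove functional inequalities for wide Bayesian networks with a view to sampling.

**Transport and nonlinear tilts:** We use the sequential coupling of Marton (1986) and her conditional form of Pinsker's inequality (Marton, 1996). Eldan (2018) approximates tilted measures by mixtures of product measures, with an error governed by a Gaussian width. Our comparison measure is sequential. It is a discrete analogue of the optimal drift in the stochastic representation of entropy (Lehec, 2013).

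## 4 The Generalization Error of the Finite-Width Gibbs Posterior

We use three assumptions, each required for every label $y$.

**Assumption 4.1 (Lipschitz loss).** The function $\ell(\cdot,y)$ is convex on $\mathbb R^d$ and $1$-Lipschitz on $\mathbb B$.

**Assumption 4.2 (Smooth loss).** The gradient of $\ell(\cdot,y)$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 4.3 (Strongly convex loss).** The function $\ell(\cdot,y)$ is $\kappa$-strongly convex on $\mathbb B$.

**Assumptions Discussion:** The hinge and absolute losses satisfy the first assumption, and the Huber loss satisfies the first two. The logistic loss and $(a-y)^2/4$, with $y=\pm1$, satisfy all three. Subtracting $\ell(0,y)$ changes neither the posterior nor its error, so all risks may be taken finite. When Assumption 4.2 is not imposed, we set $L=\infty$. Throughout,
$$\sigma=\min\{1,L/\sqrt N\}.$$

### 4.1 Generalization Error via a Transport Inequality

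We begin with an abstract setting. Let $\mathcal W$ be finite and let $\pi$ have full support. Let $\Phi$ map $\mathcal W$ into the unit ball of a Euclidean space $\mathcal H$. Let $r:\mathcal H\to\mathbb R$ be convex, and $1$-Lipschitz on the convex hull of $\Phi(\mathcal W)$. If $L<\infty$, assume that $\nabla r$ is $L$-Lipschitz. Put
$$\bar\Phi(\mathbf w)=\frac1N\sum_i\Phi(w_i),\qquad \nu\propto e^{-\alpha N r(\bar\Phi)}\pi^{\otimes N},\qquad \pi_\theta\propto e^{-\alpha\langle\theta,\Phi\rangle}\pi.$$
For each $\mathbf w$, fix a subgradient $g(\mathbf w)$ of $r$ at $\bar\Phi(\mathbf w)$, relative to that convex hull.

The mean-field solution draws every neuron from $\pi_\theta$ with one fixed $\theta$. We let $\theta$ respond to the neurons already drawn.

**Definition 4.4 (Sequential equilibrium).** A law $\rho$ of $Y=(Y_1,\dots,Y_N)$ is a sequential equilibrium if, for every $i$,
$$\mathrm{Law}(Y_i\mid Y_1,\dots,Y_{i-1})=\pi_{\theta_{i-1}},\qquad\text{where }\theta_i=\mathbb E_\rho[g(Y)\mid Y_1,\dots,Y_i].$$

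The vectors $\theta_i$ form a martingale. If $\|g\|\le1$, its squared increments have total expectation at most one, however large $N$ is. These increments control the only error term in the next result.

**Proposition 4.5 (Transport inequality).** For a suitable choice of $g$, there is a sequential equilibrium $\rho$ such that every law $P$ on $\mathcal W^N$ satisfies
$$W_1(P,\rho)\le\sqrt N\Big(\sqrt{\mathrm{KL}(P\|\nu)/2}+2\alpha\sigma\Big).$$

At $\alpha=0$, this is Marton's inequality.

**Proposition 4.6 (Variance).** If $h:\mathcal W^N\to\mathbb R$ is $1$-Lipschitz for the Hamming metric, then $\mathrm{Var}_\nu(h)\le N(1+2\alpha\sigma)^2$.

The effect of one example on a Gibbs posterior is a posterior covariance. This gives our first theorem, in which $\mathcal W$ is again arbitrary.

**Theorem 4.7 (Lipschitz and smooth losses).** Under Assumption 4.1, and Assumption 4.2 if $L<\infty$, for all $N$, $\alpha$ and $n$,
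$$\mathrm{gen}\le\mathrm{stab}\le\frac{\alpha}{n}\min\big\{2N,\;8(1+2\alpha\sigma)^2\big\}.$$

The proofs are in Appendix B.

### 4.2 Generalization Error via Subsampling of Neurons

Strong convexity removes the cost of finite width altogether.

**Theorem 4.8 (Strongly convex losses).** Under Assumptions 4.1–4.3 with $L=1$, for all $N$, $\alpha$ and $n$,
$$\mathrm{gen}\le\frac{32\,\alpha}{\kappa n}.$$

For narrow networks, we bound the posterior variance at the training inputs. For wide networks, we bound the error from below and from above by the same relative entropy, a scheme used at infinite width by Aminian et al. (2024). Here the two bounds meet after passing to a subnetwork of about $\kappa n/\alpha$ neurons. The proof is in Appendix C.

### 4.3 Lower Bounds

Fluctuations of the population posterior force a generalization error.

**Proposition 4.9.** Under Assumption 4.1, let
$$v=\mathbb E_{\mathbf w\sim\nu_\mu}\mathrm{Var}_{z\sim\mu}\big(\ell_z(\mathbf w)-\nu_\mu(\ell_z)\big).$$
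If $n\ge14\beta^2$, then $\mathrm{gen}\ge\beta v/(4en)$.

**Theorem 4.10 (Optimality).** There is an absolute constant $c>0$ with the following property. For every $N$ and $\alpha$, there are learning problems such that, for all $n\ge14(\alpha N)^2$:

1. Assumption 4.1 holds, $d=1$, and $\mathrm{gen}\ge c\,\frac\alpha n\min\{N,1+\alpha^2\}$.
2. Assumptions 4.1–4.2 hold with $L=1$, and $\mathrm{gen}\ge c\,\frac\alpha n\min\{N,1+\alpha^2/N\}$.
3. Assumptions 4.1–4.3 hold with $L=1$, $\kappa=1/2$ and $d=1$, and $\mathrm{gen}\ge c\,\frac\alpha n$.

The proofs are in Appendix D.

**Remark 4.11 (Effect of width).** Let $\alpha$ be large and $n$ sufficiently large. For smooth losses, the worst-case error rises to order $\alpha^2/n$ at $N\asymp\alpha$ and returns to $\alpha/n$ at $N\asymp\alpha^2$. For Lipschitz losses, it rises to $\alpha^3/n$ and stays there. The hard problem depends on $N$, so this does not contradict the infinite-width bound.

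### 4.4 Comparison to Previous Works

**Table 1.** Orders of the bounds on $\mathrm{gen}$, with $L$ and $\kappa$ constant.

| Approach | Loss | Bound |
|---|---|---|
| Xu and Raginsky (2017) | bounded | $\alpha N/n$ |
| Aminian et al. (2024) | convex, Lipschitz, $C^1$ | $\alpha/n$, for $N=\infty$ |
| Chewi et al. (2024)† | convex, smooth | $e^{\mathrm{poly}(\alpha)}/n$ |
| Nitanda (2024)† | convex, Lipschitz | $\alpha(1+\alpha\sqrt N)/n$ |
| Nitanda (2024)† | convex, smooth | $\alpha(1+\alpha)/n$ |
| **Theorem 4.7** | convex, Lipschitz | $\alpha\min\{N,1+\alpha^2\}/n$ |
| **Theorem 4.7** | convex, smooth | $\alpha\min\{N,1+\alpha^2/N\}/n$ |
| **Theorem 4.8** | strongly convex, smooth | $\alpha/n$ |

The rows marked † are bounds that we derive from the methods of those papers, by using them in place of Proposition 4.6. For example, Nitanda's argument bounds the density of the posterior with respect to a product measure by $e^{O(\alpha)}$. Without smoothness it gives $e^{O(\alpha\sqrt N)}$, and the resulting generalization bound diverges with the width.

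## 5 Conclusions and Future Work

The $1/n$ generalization rate of mean-field networks holds uniformly in the width for every convex Lipschitz loss. For $\alpha\ge1$, the optimal width-free coefficient is $\alpha^3$, $\alpha^2$ or $\alpha$, according to the regularity of the loss.

Our results concern the equilibrium law and do not cover finite training times. The lower bounds leave open the range $n<14(\alpha N)^2$. The smooth lower bound uses vector outputs, and scalar outputs may allow a better rate at some widths.

## Appendix A. Preliminaries

Besides the chain rule for KL and Pinsker's inequality, we use the following standard facts. See Boucheron et al. (2013) for background on the first four.

**(F1) Variational principle.** If $h$ is bounded and $Q^h\propto e^hQ$, then $\mathrm{KL}(P\|Q)-P(h)=\mathrm{KL}(P\|Q^h)-\log Q(e^h)$.

**(F2) Marginals.** If $P$ is exchangeable on $\mathcal W^N$, its marginal $P_M$ on $M$ coordinates satisfies $\mathrm{KL}(P_M\|m^{\otimes M})\le\frac MN\mathrm{KL}(P\|m^{\otimes N})$. Indeed, the terms in the chain rule are nondecreasing.

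**(F3) Change of measure.** A random sign of mean $b$ has relative entropy at most $b^2$ with respect to a uniform sign. If $Q(E)\ge1/2$, then $P(E)\ge\frac14e^{-2\mathrm{KL}(Q\|P)}$.

**(F4) Bounded differences.** If a function $h$ of $N$ independent variables changes by at most $b$ when one variable changes, then $\mathbb P(h\ge\mathbb Eh+t)\le e^{-2t^2/(Nb^2)}$.

**(F5) Co-coercivity** (Baillon and Haddad, 1977). A convex function $r$ with $L$-Lipschitz gradient satisfies $\|\nabla r(a)-\nabla r(b)\|^2\le L\langle\nabla r(a)-\nabla r(b),a-b\rangle$.

Finally, let $S'$ replace $z_1$ by $z_1'$, and let $\nu_t$ be the posterior for $(1-t)\mu_S+t\mu_{S'}$. Differentiating in $t$ gives
$$\nu_{S'}(\ell_z)-\nu_S(\ell_z)=\frac\beta n\int_0^1\mathrm{Cov}_{\nu_t}(\ell_z,\ell_{z_1}-\ell_{z_1'})\,dt.\tag{2}$$

## Appendix B. Proofs of Section 4.1

### B.1 Proof of Proposition 4.5

If $\sigma<1$, take $g=\nabla r(\bar\Phi)$. Otherwise choose subgradients of norm at most one. These exist because a convex $1$-Lipschitz function on a convex set has a convex $1$-Lipschitz extension to $\mathcal H$.

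**Step 1: Existence.** Let $\mathcal C$ be the convex hull of the finitely many values of $g$. Assign a vector $\theta\in\mathcal C$ to each word over $\mathcal W$ of length less than $N$. Drawing each next letter from the corresponding $\pi_\theta$ defines a law of full support on $\mathcal W^N$. Now assign to each word the conditional expectation of $g$ given that prefix. This is a continuous map from a finite product of copies of $\mathcal C$ to itself. Brouwer's theorem gives a fixed point, whose law is a sequential equilibrium $\rho$.

**Step 2: The martingale increments.** Put
$$s^2=\sum_{i=1}^N\mathbb E\|\theta_i-\theta_{i-1}\|^2=\mathbb E\|\theta_N-\theta_0\|^2.$$
We claim that $s\le\sigma$. If $\sigma=1$, this follows from $\|g\|\le1$. Otherwise, apply (F5) to $\bar\Phi(Y)$ and an independent copy, and then use the martingale property:
$$s^2\le L\,\mathbb E\langle\theta_N-\theta_0,\bar\Phi(Y)\rangle=\frac LN\sum_i\mathbb E\langle\theta_i-\theta_0,\Phi(Y_i)\rangle.$$
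Since $\mathbb E\theta_{i-1}=\theta_0$,
$$\begin{aligned}\mathbb E\langle\theta_{i-1}-\theta_0,\Phi(Y_i)\rangle&=\mathbb E\big\langle\theta_{i-1}-\theta_0,\pi_{\theta_{i-1}}(\Phi)-\pi_{\theta_0}(\Phi)\big\rangle\\&=-\frac1\alpha\mathbb E\,\mathrm{KL}_{\rm sym}(\pi_{\theta_{i-1}},\pi_{\theta_0})\le0.\end{aligned}$$
Hence $s^2\le\frac LN\sum_i\mathbb E\|\theta_i-\theta_{i-1}\|\le Ls/\sqrt N$, which proves the claim.

**Step 3: Coupling.** Construct $X\sim P$ and $Y\sim\rho$ one coordinate at a time, and let $\mathcal F_i$ be generated by the first $i$ pairs. Given $\mathcal F_{i-1}$, draw $(X_i,Y_i)$ from a maximal coupling of
$$p_i=P(\,\cdot\mid X_1,\dots,X_{i-1})\qquad\text{and}\qquad q_i=\pi_{\theta_{i-1}}.$$
The conditional law of $Y_i$ depends only on $Y_1,\dots,Y_{i-1}$. Therefore $(\theta_i)$ is also a martingale for $(\mathcal F_i)$. Set
$$\Gamma=\sum_i\mathbb E\,\mathrm{KL}(p_i\|q_i),\qquad\Delta_i=\Phi(X_i)-\Phi(Y_i).$$
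Maximality gives
$$b_i:=\mathbb P(X_i\ne Y_i\mid\mathcal F_{i-1},Y_i)=\big(1-p_i(Y_i)/q_i(Y_i)\big)_+.$$
Since $(1-t)_+^2\le2(t\log t-t+1)$ for $t\ge0$, we have $\sum_i\mathbb Eb_i^2\le2\Gamma$.

**Step 4: Free energy.** Let $G(P)=\mathrm{KL}(P\|\pi^{\otimes N})+\alpha N\,P(r(\bar\Phi))$. The function $\log(q_i/\pi)$ equals $-\alpha\langle\theta_{i-1},\Phi\rangle$ up to a constant. The chain rule therefore gives
$$\mathrm{KL}(P\|\pi^{\otimes N})-\mathrm{KL}(\rho\|\pi^{\otimes N})=\Gamma-\alpha\sum_i\mathbb E\langle\theta_{i-1},\Delta_i\rangle.$$
Since $\theta_N=g(Y)$ is a subgradient and $\Delta_i$ is $\mathcal F_i$-measurable,
$$N\,\mathbb E\big[r(\bar\Phi(X))-r(\bar\Phi(Y))\big]\ge\sum_i\mathbb E\langle\theta_N,\Delta_i\rangle=\sum_i\mathbb E\langle\theta_i,\Delta_i\rangle.$$
Now $\|\Delta_i\|\le2\cdot\mathbf 1\{X_i\ne Y_i\}$, and $\theta_i-\theta_{i-1}$ is determined by $\mathcal F_{i-1}$ and $Y_i$. Combining the last two displays and applying Cauchy–Schwarz,
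$$\begin{aligned}G(P)-G(\rho)&\ge\Gamma+\alpha\sum_i\mathbb E\langle\theta_i-\theta_{i-1},\Delta_i\rangle\\&\ge\Gamma-2\alpha\sum_i\mathbb E\big[\|\theta_i-\theta_{i-1}\|\,b_i\big]\ge\Gamma-2\alpha\sigma\sqrt{2\Gamma}.\end{aligned}$$
By (F1), $G(P)-G(\rho)\le G(P)-G(\nu)=\mathrm{KL}(P\|\nu)$. Solving the quadratic inequality gives
$$\sqrt\Gamma\le\sqrt{\mathrm{KL}(P\|\nu)}+2\sqrt2\,\alpha\sigma.$$
Pinsker's inequality and Cauchy–Schwarz give $W_1(P,\rho)\le\sum_i\mathbb P(X_i\ne Y_i)\le\sqrt{N\Gamma/2}$. ∎

### B.2 Proof of Proposition 4.6

For $t\ge0$, let $E=\{h-\rho(h)>\sqrt N(2\alpha\sigma+t)\}$. If $\nu(E)>0$, apply Proposition 4.5 to $P=\nu(\cdot\mid E)$, for which $\mathrm{KL}(P\|\nu)=\log(1/\nu(E))$. This gives $\nu(E)\le e^{-2t^2}$. The same holds for $-h$. Thus
$$V=\big(|h-\rho(h)|/\sqrt N-2\alpha\sigma\big)_+$$
satisfies $\nu(V^2)\le\int_0^\infty4te^{-2t^2}dt=1$. The triangle inequality in $L^2(\nu)$ gives $\nu\big((h-\rho(h))^2\big)\le N(1+2\alpha\sigma)^2$. ∎

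### B.3 Proof of Theorem 4.7

Fix $S,S',z$ and $t$. Write $(1-t)\mu_S+t\mu_{S'}=\sum_jc_j\delta_{(x_j,y_j)}$ with all $c_j>0$. On tuples of vectors in $\mathbb R^d$, use the inner product $\langle a,b\rangle=\sum_jc_j\,a_j\cdot b_j$, and put
$$\Phi(w)=(\phi(w,x_j))_j,\qquad r(a)=\sum_jc_j\,\ell(a_j,y_j).$$
If $\mathcal W$ is finite, discard its null points. The hypotheses of Section 4.1 then hold with $\nu=\nu_t$. The function $\ell_z$ is $(2/N)$-Lipschitz for the Hamming metric, and its range has length at most $2$. Hence
$$\mathrm{Var}_{\nu_t}(\ell_z)\le\min\{1,\,4(1+2\alpha\sigma)^2/N\}.\tag{3}$$

For general $\mathcal W$, only finitely many inputs appear in (3). At these inputs, approximate $\phi$ uniformly by a measurable map with finitely many values in $\mathbb B$, and push $\pi$ forward. The losses and the posterior densities converge uniformly, so (3) passes to the limit.

By Cauchy–Schwarz, the covariance in (2) is at most twice the right side of (3) in absolute value. Multiplying by $\beta/n$ and using (1) proves the theorem. ∎

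## Appendix C. Proofs of Section 4.2

We use the Bregman representation from Nitanda (2024).

**Lemma C.1.** Under the assumptions of Theorem 4.8, let $\mu$ be any data law. There is a probability measure $m$ such that
$$B(f):=R_\mu(f)-R_\mu(f_m)-\int\nabla\ell(f_m(x),y)\cdot(f-f_m)(x)\,d\mu$$
satisfies
$$\nu_\mu\propto e^{-\beta B}m^{\otimes N},\qquad B(f)\ge\tfrac\kappa2\|f-f_m\|_{L^2(\mu)}^2,\qquad m^{\otimes N}(B)\le\tfrac1{2N}.$$

*Proof.* The functional $R_\mu(f_m)+\mathrm{KL}(m\|\pi)/\alpha$ is convex and lower semicontinuous on densities in $L^1(\pi)$. Its sublevel sets are uniformly integrable, so it has a minimizer $m$. Moving along segments from $m$ and using the convexity of KL shows that $m$ also minimizes the functional with $R_\mu$ linearized at $f_m$. By (F1),
$$m(dw)\propto\exp\Big(-\alpha\int\nabla\ell(f_m(x),y)\cdot\phi(w,x)\,d\mu\Big)\pi(dw).$$
This proves the first claim. Strong convexity gives the second. Smoothness gives $B(f)\le\frac12\|f-f_m\|^2_{L^2(\mu)}$, whose mean under $m^{\otimes N}$ is at most $1/(2N)$. ∎

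**Proof of Theorem 4.8.** Note that $\kappa\le1$, and let $M=\lfloor\kappa n/(8\alpha)\rfloor$. If $M=0$, the bound $\mathrm{gen}\le2$ suffices.

*Case $N<M$.* Apply Lemma C.1 to $\mu_S$. By (F1), $\nu_S(B)\le m^{\otimes N}(B)\le1/(2N)$. Consequently,
$$\frac1n\sum_j\mathrm{Var}_{\nu_S}(\ell_{Z_j})\le\frac1{\kappa N}.$$
By exchangeability of the examples, both $\mathbb E\,\mathrm{Var}_{\nu_S}(\ell_{Z_1})$ and $\mathbb E\,\mathrm{Var}_{\nu_{S'}}(\ell_{Z_1'})$ are at most $1/(\kappa N)$. The density of $\nu_t$ with respect to either endpoint is at most $e^{4\beta/n}\le2$, so its variances are at most twice as large. Equations (1) and (2) give $\mathrm{gen}\le4\alpha/(\kappa n)$.

*Case $N\ge M\ge1$.* Apply Lemma C.1 to the population law $\mu$. Put
$$D(f)=(R_\mu-R_S)(f)-(R_\mu-R_S)(f_m),\qquad K=\mathrm{KL}(\nu_S\|m^{\otimes N}).$$
Then $\mathrm{gen}=\mathbb E\,\nu_S(D)$, and $\mathbb ED(f)=0$ for each fixed $f$. Since $\nu_S\propto e^{-\beta(B-D)}m^{\otimes N}$, comparison with $m^{\otimes N}$ in (F1) gives
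$$\mathbb E\big[K/\beta+\nu_S(B)\big]\le\mathrm{gen}+\frac1{2N}.\tag{4}$$

Next we use Maurey's subsampling argument (Pisier, 1981). Let $\tilde f$ be the average of the first $M$ neurons. Since $\nu_S$ is exchangeable, we may regard these as a uniform subsample without replacement. Given the full network, $\tilde f(x)$ then has mean $f_{\mathbf w}(x)$ and total variance at most $1/M$. Convexity and smoothness give, for every $z$,
$$0\le\nu_S\big(\ell_z(\tilde f)\big)-\nu_S(\ell_z)\le\frac1{2M}.$$
Therefore
$$\nu_S(D)\le\nu_S\big(D(\tilde f)\big)+\frac1{2M},\qquad\nu_S\big(B(\tilde f)\big)\le\nu_S(B)+\frac1{2M}.\tag{5}$$

For fixed $f$, the variable $U=\ell_z(f)-\ell_z(f_m)$ satisfies $|U|\le2$ and $\mathbb EU^2\le2B(f)/\kappa$. Take $\lambda=\kappa/4$. From $e^{-a}\le1-a+a^2$ for $|a|\le1$, we obtain $\mathbb Ee^{\lambda(\mathbb EU-U)}\le e^{\lambda B(f)/2}$. Hence
$$\mathbb E\exp\big\{\lambda n\,(D(f)-B(f)/2)\big\}\le1.$$
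Apply (F1) to the first $M$ neurons, followed by Jensen's inequality and (F2):
$$\mathbb E\,\nu_S\big(D(\tilde f)-B(\tilde f)/2\big)\le\frac{M\,\mathbb EK}{N\lambda n}\le\frac{\mathbb EK}{2\beta}.\tag{6}$$
Combining (5), (6) and (4),
$$\mathrm{gen}\le\frac12\mathbb E\big[K/\beta+\nu_S(B)\big]+\frac3{4M}\le\frac{\mathrm{gen}}2+\frac1M.$$
Thus $\mathrm{gen}\le2/M\le32\alpha/(\kappa n)$. ∎

## Appendix D. Proofs of Section 4.3

In this appendix, $\nu=\nu_\mu$ is the population posterior.

### D.1 Proof of Proposition 4.9

Let $D=R_\mu-R_S-\nu(R_\mu-R_S)$. Then $\nu(D)=0$, $\nu_S\propto e^{\beta D}\nu$ and $\mathrm{gen}=\mathbb E\,\nu_S(D)$. Nonnegativity of $\mathrm{KL}(\nu_S\|\nu)$ gives the first inequality in
$$\beta\,\nu_S(D)\ge\log\nu(e^{\beta D})\ge\frac1{2e}\,\nu\big(\min\{\beta^2D^2,1\}\big).$$
The second uses $e^a-1-a\ge\min\{a^2,1\}/e$, and $\log(1+b)\ge b/2$ on $[0,1]$.

For fixed $\mathbf w$, $D(\mathbf w)$ is an average of $n$ independent centred variables. They are bounded by $4$ and have variance $v(\mathbf w)\le4$, where $v=\int v(\mathbf w)\,d\nu$. So $\mathbb ED^2=v(\mathbf w)/n$ and $\mathbb ED^4\le28v(\mathbf w)/n^2$. Since $\min\{b,1\}\ge b-b^2/4$,
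$$\mathbb E\min\{\beta^2D^2,1\}\ge\frac{\beta^2v(\mathbf w)}n\Big(1-\frac{7\beta^2}n\Big)\ge\frac{\beta^2v(\mathbf w)}{2n}.$$
Integrating over $\nu$ completes the proof. ∎

It remains to construct problems with large $v$. In each construction, the components of a neuron are independent under the prior.

### D.2 Proof of Theorem 4.10(3)

A neuron is $(\epsilon,j)$, uniform on $\{\pm1\}\times[J]$. The input $\omega$ is uniform on $\{\pm1\}^J$, and the label is an independent uniform sign. Let $\phi=\epsilon\omega_j$ and $\ell(a,y)=(a-y)^2/4$.

Let $E$ be the event that the $N$ indices $j_i$ are distinct. Then $\nu(E^c)\le e^{2\beta}N^2/J\le1/2$ for large $J$. On $E$, we have $\mathbb E_\omega f_{\mathbf w}(\omega)^2=1/N$. Sign symmetry gives $\nu(f_{\mathbf w}(\omega))=0$. The variance due to the label alone therefore yields
$$v\ge\tfrac14\,\mathbb E_{\mathbf w\sim\nu}\mathbb E_\omega f_{\mathbf w}(\omega)^2\ge\frac1{8N}.$$
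Proposition 4.9 gives the claim. ∎

This example also proves part (1) when $\min\{N,\alpha^2\}$ is bounded by an absolute constant, and part (2) when $\min\{N,\alpha^2/N\}$ is. We may assume below that these quantities are large.

### D.3 Proof of Theorem 4.10(1)

We make a group of about $\min\{N,\alpha^2\}$ neurons choose between two states, and tie the output of the whole network to that choice. Set
$$A=2\cdot10^5,\quad M=\Big\lfloor\min\Big\{\frac N{10^4},\frac{\alpha^2}{(16A)^2}\Big\}\Big\rfloor,\quad\delta=\frac1{100}\sqrt{\frac MN},\quad\lambda=\frac{8A\sqrt M}\alpha\le\frac12.$$

A neuron is $(\tau,\epsilon,j)$, with $(\epsilon,j)$ as in D.2. The type $\tau$ takes each value $\pm1$ with probability $M/(2N)$, and is $0$ otherwise. The loss is $|a-y|$. With $\omega$ uniform on $\{\pm1\}^J$, the data are as follows.

| Input | Probability | Neuron output | Label |
|---|---|---|---|
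| $x_0$ | $1/2$ | $\epsilon$ | uniform sign |
| $x_1$ | $1/8$ | $\lambda\tau^2$ | $\lambda M/N$ |
| $x_2$ | $1/8$ | $\lambda(\tau-\delta\epsilon)$ | $0$ |
| $(+,\omega)$ | $1/8$ | $\lambda\omega_j\mathbf 1\{\tau=1\}$ | $0$ |
| $(-,\omega)$ | $1/8$ | $\lambda\omega_j\mathbf 1\{\tau=-1\}$ | $0$ |

At $x_0$ the loss is $1-yf_{\mathbf w}(x_0)$. It contributes a constant to the population risk, and
$$v\ge\tfrac12\mathrm{Var}_\nu(T/N),\qquad T=\sum_i\epsilon_i.\tag{7}$$

Choose $J$ so that the event $E$ of distinct indices has $\nu(E)\ge1/2$. Let $k_\pm$ count the neurons of type $\pm1$. Let $a(k)$ be the mean absolute value of a sum of $k$ independent uniform signs. Given $E$, the types and signs have density $e^{-A\sqrt M\,U}/\mathcal Z$ with respect to their prior, where
$$U=|k_++k_--M|+|k_+-k_--\delta T|+a(k_+)+a(k_-).$$
Since $a(k)/\sqrt k\to\sqrt{2/\pi}$ and $M$ is large, we have $0.79\sqrt k\le a(k)\le0.8\sqrt k$ for $k\ge M/3$.

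*The normalizer.* The event $\{k_+=M,k_-=0\}$ has prior probability
$$\binom NM\Big(\frac M{2N}\Big)^M\Big(1-\frac MN\Big)^{N-M}\ge e^{-2M}.$$
On this event, apply (F1) with independent signs of mean $M/(\delta N)\le1$. Their relative entropy is at most $10^4M$ by (F3), and they satisfy $\mathbb E|M-\delta T|\le\delta\sqrt N=0.01\sqrt M$. Hence
$$\log\mathcal Z\ge-10002M-0.81AM.$$

*Small values of $T$.* Suppose that $|\delta T|\le M/10$. If either of the first two terms of $U$ exceeds $M/10$, then $U\ge0.9\sqrt M$. Otherwise $k_\pm\ge0.35M$, and the last two terms give the same bound. Thus
$$\nu\big(|\delta T|\le M/10\mid E\big)\le e^{10002M-0.09AM}\le\tfrac12.$$

It follows that $|T|>10\sqrt{MN}$ with $\nu$-probability at least $1/4$. Flipping all types and signs preserves $\nu$, so $\nu(T)=0$. By (7), $v\ge12M/N$. Proposition 4.9 gives $\mathrm{gen}\ge\alpha M/n$. ∎

### D.4 Proof of Theorem 4.10(2)

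Let $A=10^4$, and let $\gamma_0>0$ be sufficiently small in terms of $A$. Put
$$\gamma=\min\{\gamma_0,\alpha/(8N)\},\qquad d=\lfloor\gamma N/A\rfloor,\qquad M=N/d.$$
We may assume that $\gamma^2N$ is sufficiently large in terms of $A$. Then $d\ge\gamma N/(2A)$, $M\in[A/\gamma,2A/\gamma]$, and $\gamma d$ is large.

**Construction.** A neuron is $(k,\tau,\epsilon)$. Here $k$ is uniform on $[d]$, $\epsilon$ is a uniform sign, and $\tau$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. There are two equally likely inputs.

- At $x_0$, the output is $\epsilon e_1$, the label $y$ is a uniform sign, and the loss is $-ya_1$. Thus (7) holds again.
- At $x_1$, the output is $\frac12(\tau e_k-\epsilon\mathbf 1/d)$ and the label is a symbol $*$, with
$$\ell(a,*)=\frac{8\gamma N}{\alpha}\cdot\frac1{(2N)^2}\sum_{k=1}^d\chi(2Na_k),\qquad\chi(t)=\frac{t^2}4+\frac{1+\cos2\pi t}{8\pi^2}.$$

Since $0\le\chi''\le1$ and $\chi'(0)=0$, Assumptions 4.1–4.2 hold with $L=1$.

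Let $H=\sum_i\tau_ie_{k_i}\in\mathbb Z^d$ and $u=T/d$. Then $\beta R_\mu=\gamma\sum_k\chi(H_k-u)$. Because $H$ has integer coordinates, the posterior law of $u$ is its prior law reweighted by
$$p(u)\exp\Big(-\frac{\gamma d\,(1+\cos2\pi u)}{8\pi^2}\Big),\qquad p(u)=\mathbb E_{\rm prior}\,e^{-\gamma\|H-u\mathbf 1\|^2/4}.\tag{8}$$
The periodic factor favours $u=\pm\frac12$ over $u=0$. We show that $p$ is too flat to prevent this:
$$\tfrac12e^{-6\gamma d/A}\,p(0)\le p(u)\le p(0)\qquad(|u|\le1).\tag{9}$$

**Proof of (9).** Let $n_k$ count the neurons with index $k$. Given these counts, the coordinates of $H$ are independent. Hence $p(u)=\mathbb E\prod_k\psi_{n_k}(u)$, where
$$\psi_m(u)=\mathbb E\,e^{-\gamma(\tau_1+\dots+\tau_m-u)^2/4}=\mathbb E\big[\cos^{2m}(\xi/2)\cos(\xi u)\big],\qquad\xi\sim\mathcal N(0,\gamma/2).$$
The second expression gives $\psi_m(u)\le\psi_m(0)$, which proves the upper bound. The first expression and symmetry give $\psi_m(u)\ge e^{-\gamma/4}\psi_m(0)$ for all $m$ and $|u|\le1$.

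For $m\in[M/2,2M]$ we can do better. Jensen's inequality gives $\psi_m(0)\ge e^{-\gamma m/8}\ge e^{-A/2}$. Weight the density of $\xi$ by $\cos^{2m}(\xi/2)\mathbf 1\{|\xi|\le\pi\}$. The result is $e^{-m\xi^2/4}$ times a nonincreasing function of $|\xi|$, so its normalized second moment is at most $2/m$. Also $\mathbb E[\xi^2;|\xi|>\pi]\le\mathbb E\xi^4/\pi^2\le\gamma^2$. Therefore, for small $\gamma_0$,
$$1-\frac{\psi_m(u)}{\psi_m(0)}\le\frac1m+\frac{\gamma^2e^{A/2}}2\le\frac{5\gamma}{2A},$$
which implies $\psi_m(u)\ge e^{-5\gamma/A}\psi_m(0)$.

If at most $d/A$ of the counts lie outside $[M/2,2M]$, these bounds give
$$\prod_k\psi_{n_k}(u)\ge e^{-6\gamma d/A}\prod_k\psi_{n_k}(0).$$
Otherwise $\sum_k|n_k-M|\ge N/(2A)$. This sum has mean at most $N/\sqrt M\le N/(4A)$, and one neuron changes it by at most $2$. By (F4), the exceptional event has probability at most $e^{-N/(32A^2)}$. Jensen's inequality gives $p(0)\ge e^{-\gamma N/8}$, so for small $\gamma_0$ and large $N$ this event contributes at most half of $p(0)$. This proves (9).

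**Conclusion.** Give the signs mean $d/(2N)$. Then $u$ has mean $1/2$ and variance at most $N/d^2\le1/128$. It therefore lies in $I=[3/8,5/8]$ with probability at least $1/2$. The relative entropy of this change is at most $d^2/(4N)\le\gamma d/(4A)$. By (F3), the prior probability of $u\in I$ is at least $\frac14e^{-\gamma d/(2A)}$.

We have $1+\cos2\pi u\le0.3$ on $I$, and $1+\cos2\pi u\ge1$ for $|u|\le1/4$. From (8) and (9),
$$\nu(|u|\le1/4)\le8\exp\Big(-\gamma d\Big(\frac{0.7}{8\pi^2}-\frac7A\Big)\Big)\le\frac12.$$
The law of $u$ is symmetric, so $\mathrm{Var}_\nu(T/N)\ge d^2/(32N^2)\ge\gamma^2/(128A^2)$. By (7) and Proposition 4.9, $\mathrm{gen}$ is at least an absolute constant times $\alpha\gamma^2N/n$. Since $\gamma^2N\asymp\min\{N,\alpha^2/N\}$, the proof is complete. ∎
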